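# Sharp Noise Performance Bounds for Augmented Primal-Dual Methods with Smooth Strongly Convex Costs and Matched Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Augmenting the Lagrangian can reduce the noise sensitivity of a primal-dual method, but the known closed-form $\mathcal H_2$ expressions for this effect require identical quadratic costs. We show that these expressions give the exact worst case over all twice continuously differentiable, strongly convex costs with the same upper curvature bound. Our setting has linear equality constraints, additive white noise, and a penalty weight proportional to the inverse dual time constants. When the noise is uncorrelated across constraint modes, we obtain a sharp bound in terms of the mean curvature along each mode. For arbitrary noise correlations and condition number $\kappa$, the performance lies between $1/\kappa$ and $4/(3+\kappa^{-1/2})<4/3$ times the uniform-cost value, and both constants are optimal. For arbitrary penalty weights, we find the high-gain limit, and we prove the worst-case bound for quadratic costs under noise that is isotropic relative to the time constants. The results give a gain-selection rule for distributed frequency control with heterogeneous non-quadratic costs.

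## I. INTRODUCTION

Primal-dual gradient methods solve a constrained convex program by descending its Lagrangian in the decision variables and ascending in the multipliers [1], [2]. For separable costs and sparse constraints the updates are local, so the methods are often used as online controllers for networks. In that role they are driven by persistent noise, and the size of the resulting fluctuations matters as much as the convergence rate.

Simpson-Porco, Poolla, Monshizadeh and Dörfler [3] measured these fluctuations by an $\mathcal H_2$ norm. For quadratic programs, they found that the norm of the unaugmented method depends only on the noise and the time constants [3, Theorem 3.1]. For the method with augmentation gain $\rho$, they obtained [3, Theorem 3.2]

$$
\|G\|_{\mathcal H_2}^2=\frac{b_1^2}{4\tau_1}(n-r)+\Big(\frac{b_1^2}{4\tau_1}+\frac{b_2^2}{4\tau_2}\Big)\sum_{i=1}^r\frac{q}{q+\rho\sigma_i^2}. \tag{1}
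$$

Here $\sigma_i$ are the singular values of the $r\times n$ constraint matrix, $b_1,b_2$ are noise strengths, and $\tau_1,\tau_2$ are time constants. The cost matrix must equal $qI_n$, so that the system splits into independent modes. Removing this restriction and treating non-quadratic costs were both left open in [3].

### A. Earlier Work on Performance and Frequency Control

The journal version [4] adds regularization and noise entering through the penalty term, but its augmented formula [4, Theorem 3.4] still assumes uniform quadratic costs. Related $\mathcal H_2$ formulas are used in [5] to compare secondary frequency controllers. Uniformity is restrictive in that application, since differences among generation costs are the reason to solve a dispatch problem.

For non-quadratic costs, [6] bounds the $\mathcal L_2$ gain of primal-dual dynamics. In [7], integral quadratic constraints bound the noise amplification of proximal augmented Lagrangian flows in terms of the strong convexity modulus. Similar tools are applied to unconstrained algorithms in [8], [9]. To our knowledge, no earlier result determines whether the full spectral benefit in (1) survives once the cost couples the modes.

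### B. Contributions

Section II introduces the model and a performance index that equals the squared $\mathcal H_2$ norm of [3] for quadratic costs. Throughout, the constraints are linear equalities and the cost is strongly convex with a continuous bounded Hessian.

Section III contains the main result, Theorem 3.1. It assumes that the penalty is *matched* to the dual time constants, as it is in (1). For noise uncorrelated across modes, (1) remains an upper bound with $q$ replaced, mode by mode, by a mean curvature. For arbitrary noise, the uniform-cost value can be exceeded, but by a factor below $4/3$. Theorem 3.3 shows that these bounds are sharp. Without matching, we treat quadratic costs under isotropic noise (Theorem 3.4) and find the high-gain limit for all admissible costs and fixed noise (Proposition 3.5). Section IV applies the results to frequency regulation.

*Notation:* The vectors $e_i$ are the standard basis vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm. The semidefinite order is $\preceq$, and $\dagger$ denotes the pseudoinverse.

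## II. REVIEW OF PRIMAL-DUAL METHODS AND STEADY-STATE PERFORMANCE

### A. The Augmented Primal-Dual Method

Consider minimizing $f(x)$ over $x\in\mathbb R^n$ subject to $Sx=b$, where $S\in\mathbb R^{r\times n}$ has rank $r$ and $1\le r<n$. The augmented Lagrangian

$$
L_\rho(x,\nu)=f(x)+\nu^\top(Sx-b)+\tfrac\rho2(Sx-b)^\top W(Sx-b),\qquad\rho\ge0,
$$

leads to the noisy dynamics

$$
\begin{aligned}
\tau_x\,dx&=-\big[\nabla f(x)+S^\top\nu+\rho S^\top W(Sx-b)\big]dt+B_1\,dw,\\
\tau_\nu\,d\nu&=(Sx-b)\,dt+B_2\,dw .
\end{aligned}\tag{2}
$$

The matrices $\tau_x,\tau_\nu,W$ are symmetric positive definite, $B_1,B_2$ are constant, and $w$ is a standard vector Wiener process. We assume throughout that $f\in C^2$ and

$$
m\tau_x\preceq\nabla^2f(x)\preceq M\tau_x\quad\text{for all }x,\qquad 0<m\le M,\qquad \kappa:=M/m. \tag{3}
$$

There is then a unique primal-dual optimizer $(x^*,\nu^*)$.

Fix a singular value decomposition $\tau_\nu^{-1/2}S\tau_x^{-1/2}=U\Omega V^\top$, with $\Omega=[\,\operatorname{diag}(\omega_1,\dots,\omega_r)\ \ 0\,]$. In the coordinates

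$$
y=V^\top\tau_x^{1/2}(x-x^*),\qquad\lambda=U^\top\tau_\nu^{1/2}(\nu-\nu^*),\qquad z=(y,\lambda),
$$

the dynamics become

$$
dy=-\big[g(y)+Ry+\Omega^\top\lambda\big]dt+\tilde B_1dw,\qquad d\lambda=\Omega y\,dt+\tilde B_2dw. \tag{4}
$$

Here $\tilde B_1=V^\top\tau_x^{-1/2}B_1$, $\tilde B_2=U^\top\tau_\nu^{-1/2}B_2$, and

$$
g(y)=V^\top\tau_x^{-1/2}\big(\nabla f(x)-\nabla f(x^*)\big),\qquad R=\rho\,\Omega^\top U^\top\tau_\nu^{1/2}W\tau_\nu^{1/2}U\Omega .
$$

The Jacobian $H(y)$ of $g$ is symmetric and satisfies $mI\preceq H(y)\preceq MI$. Since $g(y)=\big(\int_0^1H(ty)\,dt\big)y$, the vectors $g=g(y)$ and $u:=My-g$ satisfy

$$
|g|^2\le M\,y^\top g,\qquad 0\le y^\top u\le(M-m)|y|^2,\qquad |u|^2\le(M-m)\,y^\top u. \tag{5}
$$

The matrix $R$ vanishes outside its leading $r\times r$ block. Let $d_1,\dots,d_r$ be the eigenvalues of that block, which are those of $\rho WS\tau_x^{-1}S^\top$, and put $d_i=0$ for $i>r$.

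We call the penalty **matched** if $W=\gamma\tau_\nu^{-1}$ for some $\gamma>0$. In that case $R=\operatorname{diag}(d_1,\dots,d_n)$, with $d_i=\rho\gamma\omega_i^2$ for $i\le r$. The usual choice $W=I_r$ is matched whenever $\tau_\nu$ is a multiple of the identity. For diagonal $\tau_\nu$, matching only rescales the penalty on each constraint.

The following stability result is standard; the Lyapunov function is of the type used in [3], [10].

**Lemma 2.1 (Convergence to Steady State):** Let

$$
A(H)=\begin{bmatrix}-H-R&-\Omega^\top\\ \Omega&0\end{bmatrix}.
$$

The system $\dot\zeta=A(H(t))\zeta$ is exponentially stable, uniformly over measurable symmetric $H(t)$ with $mI\preceq H(t)\preceq MI$. Moreover, (4) has a unique stationary law $\pi$ with finite second moment. It attracts every law with finite second moment in the 2-Wasserstein distance.

*Proof:* Write $\zeta=(\xi,\chi)$ and $P=|\zeta|^2+2\varepsilon\chi^\top\Omega\xi$. Young's inequality gives

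$$
\tfrac12\dot P\le-\Big(m-\varepsilon\|\Omega\|^2-\tfrac\varepsilon2(M+\|R\|)^2\Big)|\xi|^2-\tfrac\varepsilon2|\Omega^\top\chi|^2 .
$$

For small $\varepsilon>0$, the form $P$ is positive definite and the right side is negative definite. This proves the first claim.

The difference of two solutions of (4) driven by the same $w$ solves such a linear system. For large $T$, the time-$T$ transition map is therefore a contraction on the complete 2-Wasserstein space. Its fixed point is stationary because the transition maps commute, and the same exponential estimate gives convergence. $\square$

### B. Steady-State Performance

We measure performance by

$$
J:=\lim_{t\to\infty}\tfrac12\,\mathbb E\big[(x-x^*)^\top(\nabla f(x)-\nabla f(x^*))\big]=\tfrac12\,\mathbb E_\pi[y^\top g(y)].
$$

If $\nabla^2f\equiv Q$, this is the squared $\mathcal H_2$ norm for the output $Q^{1/2}(x-x^*)/\sqrt2$ used in [3]. In general, convexity shows that $2J$ bounds the stationary mean of the gap $L_0(x,\nu^*)-L_0(x^*,\nu^*)$.

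*Mode* $i$ is the pair $(y_i,\lambda_i)$ for $i\le r$, and the single coordinate $y_i$ for $i>r$. Stack $\tilde B_1,\tilde B_2$ into $\tilde B$ and let $N=\tilde B\tilde B^\top$. Let $\beta_i$ be the sum of the diagonal entries of $N$ belonging to mode $i$, and let $\beta_0=\sum_{i>r}\beta_i$. In the original data,

$$
\begin{aligned}
\operatorname{Tr}N&=\operatorname{Tr}(B_1^\top\tau_x^{-1}B_1)+\operatorname{Tr}(B_2^\top\tau_\nu^{-1}B_2),\\
\beta_0&=\operatorname{Tr}\Big(B_1^\top\big[\tau_x^{-1}-\tau_x^{-1}S^\top(S\tau_x^{-1}S^\top)^{-1}S\tau_x^{-1}\big]B_1\Big).
\end{aligned}\tag{6}
$$

Apply Itô's formula to the squared norm of mode $i$ along a stationary solution. The terms containing $\Omega$ cancel, leaving the usual energy balance

$$
\mathbb E_\pi\big[y_ig_i(y)+y_i(Ry)_i\big]=\beta_i/2,\qquad i=1,\dots,n. \tag{7}
$$

The noise is **uncorrelated across modes** if, for each $i\le r$, the two rows of $\tilde B$ belonging to mode $i$ are orthogonal to all remaining rows. An example is **isotropic** noise,

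$$
B_1B_1^\top=a_1\tau_x,\qquad B_2B_2^\top=a_2\tau_\nu,\qquad B_1B_2^\top=0,\qquad a_1,a_2\ge0, \tag{8}
$$

for which $N=\operatorname{blkdiag}(a_1I_n,a_2I_r)$. The noise in (1) is isotropic, with $a_j=b_j^2/\tau_j$. The noise in [4, Theorem 3.4] is also uncorrelated across modes.

## III. PERFORMANCE OF AUGMENTED PRIMAL-DUAL METHODS

Define the uniform-cost value and the mean curvatures by

$$
J_M:=\frac{\beta_0}4+\frac14\sum_{i=1}^r\beta_i\frac{M}{M+d_i},\qquad h_i:=\mathbb E_\pi[H_{ii}(y)]\in[m,M].
$$

For a matched penalty, (7) immediately gives $J=J_M$ if $\rho=0$ or if $\nabla^2f\equiv M\tau_x$. These two cases contain Theorems 3.1 and 3.2 of [3], respectively. In general, (7) alone does not determine $J$.

**Theorem 3.1 (Performance with a Matched Penalty):** Consider (2) under (3), with a matched penalty and any $\rho\ge0$.

(i) For arbitrary $B_1,B_2$,

$$
\frac1\kappa\,J_M\ \le\ J\ \le\ \frac{4}{3+\kappa^{-1/2}}\,J_M. \tag{9}
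$$

(ii) If the noise is uncorrelated across modes, then

$$
\boxed{\,J\ \le\ \frac{\beta_0}4+\frac14\sum_{i=1}^r\beta_i\frac{h_i}{h_i+d_i}\ \le\ J_M.\,} \tag{10}
$$

(iii) In the setting of (ii), suppose that $\rho>0$ and $N\succ0$. The first inequality in (10) is an equality if and only if $H(y)e_i=h_ie_i$ for all $y$ and all $i\le r$.

In the setting of (1) we have $M=q/\tau_1$ and $d_i=\rho\sigma_i^2/\tau_1$. Part (ii) thus says that *the right side of (1) is the maximum of $J$ over all strongly convex $C^2$ costs with $\nabla^2f\preceq qI_n$*. No factor depending on the dimension or the condition number is lost. Under the hypotheses of (iii), any coupling or nonlinearity in a constrained mode makes the bound strict.

The finer bound in (10) can be used without knowing $\pi$. If $\nabla^2f\preceq\bar Q$ and $v_i$ is the $i$th column of $V$, then $h_i$ may be replaced by $v_i^\top\tau_x^{-1/2}\bar Q\tau_x^{-1/2}v_i$.

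By (7), the noise energy is dissipated partly by the cost and partly by the penalty. An upper bound on $J$ therefore follows from a *lower* bound on the fluctuations of the penalized modes.

**Lemma 3.2 (Fluctuations of a Mode):** Suppose that the penalty is matched and the noise is uncorrelated across modes. Then, for $i\le r$,

$$
(h_i+d_i)\,\mathbb E_\pi[y_i^2]\ge\beta_i/2 .
$$

If equality holds and $\beta_i>0$, then $H(y)e_i=h_ie_i$ almost surely under $\pi$.

*Proof:* The law of the process depends on $\tilde B$ only through $N$, so we may take $\tilde B=N^{1/2}$. By the block structure of $N$, two columns $\zeta^1,\zeta^2$ of this matrix lie in the coordinate plane of mode $i$, and $|\zeta^1|^2+|\zeta^2|^2=\beta_i$. Label the independent scalar Wiener processes that multiply them $w_1,w_2$.

Let $z(t)$ be a stationary solution, and let $\Phi(t,t')$ be the random transition matrix of $\dot\zeta=A(H(y(t)))\zeta$. By Lemma 2.1, $\Phi$ obeys a deterministic exponentially decaying bound. Define the mean responses

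$$
\psi_j(t)=\mathbb E\big[e_i^\top\Phi(t,0)\zeta^j\big],\qquad j=1,2.
$$

*Step 1: Fluctuations dominate the mean response.* This step is a fluctuation-response inequality of a known type [11], which we prove in the form needed here. Fix $T>0$, and set

$$
Z=\sum_{j=1}^2\int_0^T\psi_j(T-t)\,dw_j(t).
$$

Let $z^\varepsilon$ solve (4) with initial state $z(0)$ and with $dw_j$ replaced by $dw_j+\varepsilon\psi_j(T-t)\,dt$. The Cameron–Martin formula gives

$$
\mathbb E[y_i^\varepsilon(T)]=\mathbb E\Big[y_i(T)\exp\big(\varepsilon Z-\tfrac12\varepsilon^2\,\mathbb E Z^2\big)\Big]. \tag{11}
$$

The quotient $\Delta=(z^\varepsilon-z)/\varepsilon$ solves

$$
\dot\Delta=A(H^\varepsilon(t))\Delta+\sum_j\zeta^j\psi_j(T-t),\qquad\Delta(0)=0,
$$

where $H^\varepsilon(t)$ is the average of $H$ on the segment from $y(t)$ to $y^\varepsilon(t)$. Hence $\Delta$ is bounded on $[0,T]$ by a deterministic constant independent of $\varepsilon$. Since $H$ is continuous,

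$$
\Delta(T)\to\sum_j\int_0^T\Phi(T,t)\zeta^j\psi_j(T-t)\,dt\qquad\text{pathwise as }\varepsilon\to0 .
$$

Stationarity gives $\mathbb E\,\Phi(T,t)=\mathbb E\,\Phi(T-t,0)$. Differentiate (11) at $\varepsilon=0$, using dominated convergence on the left and differentiability of the exponential in $L^2$ on the right. The result is

$$
\mathbb E[y_i(T)Z]=\sum_j\int_0^T\psi_j^2\,dt=\mathbb E Z^2 .
$$

Applying the Cauchy–Schwarz inequality and letting $T\to\infty$, we obtain

$$
\mathbb E_\pi[y_i^2]\ge\sum_{j=1}^2\int_0^\infty\psi_j^2\,dt. \tag{12}
$$

*Step 2: Convexity bounds the mean response from below.* Fix $j$ and write

$$
(\xi,\chi)=\Phi(t,0)\zeta^j,\qquad\psi=\psi_j=\mathbb E\xi_i,\qquad\varphi=\mathbb E\chi_i,\qquad D=H(y(t))+R.
$$

The bound on $\Phi$ allows differentiation under the expectation, which gives

$$
\dot\psi=-\mathbb E[e_i^\top D\xi]-\omega_i\varphi,\qquad\dot\varphi=\omega_i\psi,\qquad\frac{d}{dt}\mathbb E\big[|\xi|^2+|\chi|^2\big]=-2\,\mathbb E[\xi^\top D\xi].
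$$

Consider the sign-indefinite function $F=\psi^2+\varphi^2-\frac12\mathbb E[|\xi|^2+|\chi|^2]$. Since $\psi$ is deterministic and $\mathbb E D_{ii}=h_i+d_i$ at all times,

$$
\dot F=\mathbb E\big[\xi^\top D\xi-2\psi\,e_i^\top D\xi\big]=\mathbb E\big[(\xi-\psi e_i)^\top D(\xi-\psi e_i)\big]-(h_i+d_i)\psi^2 .
$$

Because $\zeta^j$ lies in the plane of mode $i$, we have $F(0)=\frac12|\zeta^j|^2$. Also $F(t)\to0$. Therefore

$$
(h_i+d_i)\int_0^\infty\psi^2dt=\tfrac12|\zeta^j|^2+\int_0^\infty\mathbb E\big[(\xi-\psi e_i)^\top D(\xi-\psi e_i)\big]dt. \tag{13}
$$

The last integral is nonnegative. Summing over $j$ and using (12) proves the inequality.

*Step 3: Equality.* Suppose that equality holds and choose $j$ with $\zeta^j\ne0$. The last integral in (13) must vanish. Since $D\succeq mI$ and paths are continuous, almost surely $\xi(t)=\psi(t)e_i$ for all $t$. Then $\dot\chi=\Omega\xi$ gives $\chi=\varphi e_i$, and the equation for $\xi$ becomes

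$$
\psi(t)\,H(y(t))e_i=-\big(\dot\psi+d_i\psi+\omega_i\varphi\big)(t)\,e_i .
$$

By (13), $\psi(t)\ne0$ for some $t$. At that time $H(y(t))e_i$ is almost surely a deterministic multiple of $e_i$. Taking expectations identifies the multiple as $h_i$. $\square$

*Proof of Theorem 3.1:* (i) Let $\theta_i=M/(M+d_i)\in(0,1]$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$. Multiply (7) by $\theta_i$, use $\theta_id_i=M(1-\theta_i)$, and sum over $i$. With $u=My-g(y)$, this gives

$$
2(J_M-J)=\mathbb E_\pi\big[y^\top(I-\Theta)u\big]. \tag{14}
$$

Put $s=\kappa^{-1/2}$ and $\delta=M-m=M(1-s^2)$. If $\delta=0$, then $u=0$ and $J=J_M$, so assume $\delta>0$. By (5),

$$
y^\top(I-\Theta)u\le\delta|y|^2\le(\kappa-1)\,y^\top g,
$$

and hence $J_M\le\kappa J$.

For the other bound, take $y\neq0$ and write $y^\top u=\delta c^2|y|^2$ with $c\in[0,1]$. Then $|u|\le\delta c|y|$ by (5), and $y^\top g=(M-\delta c^2)|y|^2$. Since $\|I-2\Theta\|\le1$,

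$$
y^\top(I-\Theta)u\ge\tfrac12\big(y^\top u-|y||u|\big)\ge-\tfrac\delta2\,c(1-c)|y|^2 .
$$

Expanding both sides verifies the identity

$$
\tfrac{1-s}4(M-\delta c^2)-\tfrac\delta2\,c(1-c)=\tfrac{M(1-s)}4\big(1-(1+s)c\big)^2 .
$$

Thus $y^\top(I-\Theta)u\ge-\frac{1-s}4\,y^\top g$, and (14) yields $J_M\ge\frac{3+s}4J$.

(ii) Summing (7) gives

$$
2J=\frac{\beta_0}2+\sum_{i=1}^r\Big(\frac{\beta_i}2-d_i\,\mathbb E_\pi[y_i^2]\Big).
$$

Lemma 3.2 now gives the first inequality in (10). The second follows from $h_i\le M$.

(iii) Here $d_i>0$ and $\beta_i>0$ for all $i\le r$, so equality requires equality in Lemma 3.2 for each such $i$. As $N\succ0$ and the drift is Lipschitz, Girsanov's theorem shows that $\pi$ has full support. By continuity, $H(y)e_i=h_ie_i$ everywhere. Conversely, this condition and the symmetry of $H$ give $g_i(y)=h_iy_i$ for $i\le r$, and equality follows from (7). $\square$

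For $s=0$, the completion of squares in (i) parallels the one behind the $4/3$ price of anarchy for affine congestion games [12].

### A. Sharpness of the Bounds

**Theorem 3.3 (Sharpness):** Consider matched penalties.

(i) For every $\kappa\ge1$, neither constant in (9) can be improved, even for quadratic costs with $n=2$ and $r=1$.

(ii) Let $f$ be quadratic. Choose the singular value decomposition, as is always possible, so that $H_{ij}=0$ for distinct $i,j\le r$ with $\omega_i=\omega_j$. Replace $(\tau_\nu,B_2)$ by $(\varepsilon^2\tau_\nu,\varepsilon B_2)$. Then $\beta_i,h_i,d_i$ are unchanged, and $J$ converges to the middle expression in (10) as $\varepsilon\to0$.

*Proof:* (i) For the lower constant, take $\nabla^2f\equiv m\tau_x$, $B_1=0$ and $B_2\ne0$. By (7),

$$
\frac{J}{J_M}=\frac{m(M+d_1)}{M(m+d_1)}\to\frac1\kappa\qquad\text{as }\rho\to\infty .
$$

For the upper constant, keep $s,\delta$ as above and define

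$$
c=\frac1{1+s},\qquad\eta=\Big(\sqrt{\tfrac{1-c}2},\ \sqrt{\tfrac{1+c}2}\Big),\qquad\hat\eta=(-\eta_1,\eta_2),\qquad Q=MI-\delta\hat\eta\hat\eta^\top .
$$

The eigenvalues of $Q$ are $m$ and $M$. Since $\hat\eta^\top\eta=c$,

$$
Q\eta=\big(M(2-s)\eta_1,\ Ms\,\eta_2\big),\qquad\eta^\top Q\eta=\frac{2Ms}{1+s}=4M\eta_1^2 .
$$

Given $d>0$, let $\omega=\sqrt{Ms\,(d+2M(1-s))}$. Take $f(x)=\frac12x^\top Qx$, $S=[\omega\ \ 0]$, $b=0$, $\tau_x=I$, $\tau_\nu=W=1$ and $\rho=d/\omega^2$, so that $d_1=d$. Substitution shows that

$$
z_0=\big(\eta_1,\ \eta_2,\ -\omega\eta_1/(Ms)\big)
$$

satisfies $A(Q)z_0=-Ms\,z_0$. Choose $\tilde B$ to be the single column $z_0$. The stationary state is then a nondegenerate scalar Gaussian multiple of $z_0$, and (14) gives

$$
\frac{J_M}{J}=1-\frac d{M+d}\cdot\frac{M(1-s)\eta_1^2}{\eta^\top Q\eta}=1-\frac d{M+d}\cdot\frac{1-s}4 .
$$

This tends to $(3+s)/4$ as $d\to\infty$.

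(ii) In (4), the replacement changes only $\Omega$, which becomes $\Omega/\varepsilon$. Let

$$
K=\begin{bmatrix}0&-\Omega^\top\\ \Omega&0\end{bmatrix},\qquad\hat D=\operatorname{blkdiag}(H+R,0).
$$

The stationary mean is zero, and the stationary covariance $\Sigma_\varepsilon$ satisfies

$$
K\Sigma_\varepsilon-\Sigma_\varepsilon K=\varepsilon\big(\hat D\Sigma_\varepsilon+\Sigma_\varepsilon\hat D-N\big).
$$

By (7), its primal block has trace at most $\operatorname{Tr}N/(2m)$.

Suppose that $\|\Sigma_\varepsilon\|\to\infty$ along a sequence $\varepsilon\to0$. A limit point of $\Sigma_\varepsilon/\|\Sigma_\varepsilon\|$ is positive semidefinite with zero primal block, so it equals $\operatorname{blkdiag}(0,Y)$ for some $Y\ne0$. It also commutes with $K$, which forces $\Omega^\top Y=0$ and hence $Y=0$. This contradiction shows that $\Sigma_\varepsilon$ stays bounded.

Every limit point $\Sigma$ of $\Sigma_\varepsilon$ commutes with $K$, and hence with the diagonal matrix $K^2$. Setting $\omega_j=0$ for $j>r$, its primal entries $\Sigma_{ij}$ therefore vanish when $\omega_i\ne\omega_j$. By the choice of basis, $\sum_{j\le n}H_{ij}\Sigma_{ji}=h_i\Sigma_{ii}$ for $i\le r$. The limit of (7) is then $(h_i+d_i)\Sigma_{ii}=\beta_i/2$, which proves the claim. $\square$

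The example in (i) has $J>J_M$ whenever $\kappa>1$. The noise assumption in Theorem 3.1(ii) therefore cannot be dropped.

### B. Performance with Unmatched Penalties

When the penalty is not matched, the modes can be coupled even for uniform costs. For quadratic costs, the structure of (1) nevertheless persists.

**Theorem 3.4 (Quadratic Costs with Arbitrary Weights):** Let $f$ be quadratic and satisfy (3), let $\tau_x,\tau_\nu,W$ be arbitrary positive definite matrices, and let the noise be isotropic as in (8). Then

$$
J=\frac{a_1}4(n-r)+\frac{a_1+a_2}4\,\Xi,\qquad0<\Xi\le\sum_{i=1}^r\frac M{M+d_i},
$$

where $\Xi$ does not depend on $a_1,a_2$. The upper bound is attained when $\nabla^2f\equiv M\tau_x$ and the penalty is matched.

*Proof:* Put $A=A(H)$, $\hat H=\operatorname{blkdiag}(H,0)$ and $X=2\int_0^\infty e^{A^\top t}\hat He^{At}dt$. Partitioning $X$ into primal and dual blocks,

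$$
4J=\operatorname{Tr}(XN)=a_1\operatorname{Tr}X_{11}+a_2\operatorname{Tr}X_{22}.
$$

Set $\Xi=\operatorname{Tr}X_{22}$. It is positive, because a nonzero initial state $(0,\chi)$ has primal velocity $-\Omega^\top\chi\ne0$.

With $\Lambda=\operatorname{blkdiag}(I_n,-I_r)$ we have $A^\top=\Lambda A\Lambda$, the signature symmetry of reciprocal systems [13]. Thus $e^{At}\Lambda e^{A^\top t}=e^{2At}\Lambda$, and

$$
\operatorname{Tr}X_{11}-\operatorname{Tr}X_{22}=\operatorname{Tr}(X\Lambda)=\operatorname{Tr}\big(H(-A^{-1})_{11}\big).
$$

Solving $(H+R)\xi+\Omega^\top\chi=v$, $\Omega\xi=0$ shows that $(-A^{-1})_{11}=\operatorname{blkdiag}(0,H_0^{-1})$, where $H_0$ is the trailing $(n-r)\times(n-r)$ block of $H$. Hence $\operatorname{Tr}X_{11}=n-r+\Xi$, which gives the formula for $J$.

The same symmetry shows that $\Gamma(t)=(e^{At})_{11}$ is symmetric. Integrating the derivative of the squared norm along trajectories with zero initial dual state gives

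$$
2\int_0^\infty\Gamma(H+R)\Gamma\,dt=I_n .
$$

Express $\Gamma$ in an orthonormal eigenbasis of $R$, and set $t_{ij}=2\int_0^\infty\Gamma_{ij}^2\,dt=t_{ji}\ge0$. Taking the trace of the last identity, and bounding its diagonal entries using $H\preceq MI$, we get

$$
\operatorname{Tr}X_{11}=n-\sum_{i,j}d_it_{ij},\qquad\sum_j(M+d_j)\,t_{ij}\ge1 .
$$

Multiply the $i$th inequality by $d_i/(M+d_i)$, sum over $i$, and symmetrize:

$$
\sum_i\frac{d_i}{M+d_i}\le\sum_{i,j}d_it_{ij}-\frac M2\sum_{i,j}\frac{t_{ij}(d_i-d_j)^2}{(M+d_i)(M+d_j)}\le\sum_{i,j}d_it_{ij}.
$$

Therefore $\Xi=r-\sum_{i,j}d_it_{ij}\le\sum_{i\le r}M/(M+d_i)$. Attainment follows from (7). $\square$

The high-gain limit requires none of the additional assumptions on the cost, penalty or noise.

**Proposition 3.5 (High-Gain Limit):** Consider (2) under (3), with arbitrary $W\succ0$, $B_1,B_2$, and $\rho>0$. With $d_{\min}=\min_{i\le r}d_i$,

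$$
\Big|J-\frac{\beta_0}4\Big|\le\frac{\operatorname{Tr}N}8\sqrt{\frac M{d_{\min}}}.
$$

In particular, $J\to\beta_0/4$ as $\rho\to\infty$ with the other data fixed. By (6), this limit does not depend on $f$, $W$, $\tau_\nu$ or $B_2$.

*Proof:* Using (7) for $i>r$ gives $2J-\beta_0/2=\mathbb E_\pi\sum_{i\le r}y_ig_i$. By the Cauchy–Schwarz inequality and (5), the square of this quantity is at most

$$
\frac M{d_{\min}}\,\mathbb E_\pi[y^\top Ry]\;\mathbb E_\pi[y^\top g].
$$

By (7), the two expectations sum to $\frac12\operatorname{Tr}N$. Their product is therefore at most $(\operatorname{Tr}N/4)^2$. $\square$

## IV. APPLICATION TO DISTRIBUTED FREQUENCY REGULATION

### A. Optimal Frequency Regulation with Convex Costs

Consider $n\ge2$ buses with nominal injections $P_j^*$ and reserve powers $p_j$. Restoring nominal frequency at least cost amounts to minimizing $\sum_jC_j(p_j)$ subject to $\sum_j(P_j^*+p_j)=0$ [3]. We allow different $C^2$ costs at different buses, with $0<k_j\le C_j''\le\bar k$, and denote the optimizer by $p^{\rm opt}$.

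Let $E_c$ be the incidence matrix of a connected communication graph, with Laplacian $\mathcal L=E_cE_c^\top$. The construction of [3, Section IV] gives the controller

$$
\begin{aligned}
\tau_1\,d\mu&=\big[p+P^*-E_c\nu-\rho\mathcal L\mu\big]dt+b_1\,dw,\\
\tau_2\,d\nu&=E_c^\top\mu\,dt,\qquad p_j=(C_j')^{-1}(-\mu_j),
\end{aligned}\tag{15}
$$

with scalars $\tau_1,\tau_2,b_1>0$. This is (2) for the dual cost $f(\mu)=\sum_j\big[C_j^\star(-\mu_j)-P_j^*\mu_j\big]$, where $C_j^\star$ is the convex conjugate.

Cycles in the graph cause no difficulty. If the columns of $O$ form an orthonormal basis of the range of $E_c^\top$, only $O^\top\nu$ acts on $\mu$. We may therefore take $S=O^\top E_c^\top$, which has full row rank $n-1$ and satisfies $S^\top S=\mathcal L$. The performance index becomes

$$
J=\tfrac12\,\mathbb E_\pi\sum_j(p_j-p_j^{\rm opt})\big(C_j'(p_j)-C_j'(p_j^{\rm opt})\big).
$$

### B. Performance of the Augmented Controller

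**Theorem 4.1 (Frequency Controller Performance):** Let $\sigma_1^2,\dots,\sigma_{n-1}^2$ be the nonzero eigenvalues of $\mathcal L$, with orthonormal eigenvectors $v_i$, and put $q_i=\sum_j(v_i)_j^2/k_j$. For $\rho>0$, the controller (15) satisfies

$$
J\le\frac{b_1^2}{4\tau_1}\Big(1+\sum_{i=1}^{n-1}\frac{q_i}{q_i+\rho\sigma_i^2}\Big)\le\frac{b_1^2}{4\tau_1}\Big(1+\frac1\rho\sum_{j=1}^n\frac{\mathcal L^\dagger_{jj}}{k_j}\Big).
$$

With $k=\min_jk_j$, it also satisfies

$$
J\ge\frac k{\bar k}\cdot\frac{b_1^2}{4\tau_1}\Big(1+\sum_{i=1}^{n-1}\frac1{1+\rho k\sigma_i^2}\Big).
$$

*Proof:* The penalty is matched and the noise is isotropic. We have $\beta_0=\beta_i=b_1^2/\tau_1$ and $d_i=\rho\sigma_i^2/\tau_1$. Since $\nabla^2f=\operatorname{diag}(1/C_j''(p_j))$, we also have $h_i\le q_i/\tau_1$. Theorem 3.1(ii) gives the first upper bound, and the second follows from $\mathcal L^\dagger=\sum_iv_iv_i^\top/\sigma_i^2$. The lower bound is Theorem 3.1(i) with $M=1/(k\tau_1)$ and $m=1/(\bar k\tau_1)$. $\square$

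Thus any gain $\rho\ge\varepsilon^{-1}\sum_j\mathcal L_{jj}^\dagger/k_j$ guarantees $J\le(1+\varepsilon)b_1^2/(4\tau_1)$, whatever the size of the network. The rule needs only the graph and a lower bound on the curvature of each cost.

Some growth of the gain can be necessary. On a path, $\sigma_i=2\sin(\pi i/(2n))$ lies between $2i/n$ and $\pi i/n$. For fixed $k,\bar k,b_1,\tau_1$, the bounds above show that $J$ stays bounded as $n\to\infty$ if and only if $\liminf_n\rho/n^2>0$.

## V. CONCLUSIONS

The augmented $\mathcal H_2$ formula of [3] is the exact worst case over strongly convex $C^2$ costs with a given upper curvature bound. More generally, for matched penalties, uniform quadratic costs are extremal when the noise is uncorrelated across modes. Correlated noise raises the worst case by at most the factor $4/(3+\kappa^{-1/2})$, and this factor is optimal.

For unmatched penalties, our sharp finite-gain bound covers only quadratic costs with isotropic noise. Its proof relies on reciprocity, and we do not know whether it extends to non-quadratic costs. Sharp bounds on the benefit of augmentation under inequality constraints are another natural next step.
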